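# HAT: Training Computation Graphs of Any Width with Provably Optimal Vector-Product Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation is the standard way to train models written as computation graphs. However, it visits all $N$ gates at every step. Variance reduction avoids this cost for finite sums, but in a general graph the input and the adjoint of one gate may depend on all the other gates. We determine when a full traversal per step is necessary. Up to universal constants, the number of gate evaluations and Jacobian products needed to find an $\varepsilon$-stationary point is

$$\sqrt N\,\frac{L\Delta}{\varepsilon^2}+N\min\Big\{\frac{L\Delta}{\varepsilon^2},\ q+\frac{\sqrt{q\rho}\,\Delta}{\varepsilon^{3/2}}\Big\}.$$

Here $q$ is the largest output dimension of a gate, $L$ is a smoothness constant, $\Delta$ is the initial gap, and $\rho$ measures the coupling between gates. The upper bound is attained by **H**istorical **A**djoints and **T**angents (HAT), which writes the change of the gradient as a sum over gates and refreshes the ingredients of this sum on two time scales. The lower bound holds for all randomized algorithms, already at depth two. We further show that, when gates communicate by averaging, the dependence on width can be removed while keeping the memory footprint of backpropagation.

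## 1 Introduction

A computation graph describes a model as a collection of differentiable gates joined by linear wires. Recurrent networks, message passing networks, and unrolled dynamic programs all have this form. Automatic differentiation accesses a gate through its value, its Jacobian-vector products, and its vector-Jacobian products. With these primitives, a gradient costs a constant multiple of one evaluation of the graph (Baur & Strassen, 1983).

However, training needs many gradients. On a graph with $N$ gates, gradient descent with backpropagation makes $O(NL\Delta/\varepsilon^2)$ gate queries to reach an $\varepsilon$-stationary point. Consecutive iterates are close, so much of this work may be redundant.

Two extreme cases are understood. For finite sums, where the gates do not interact, variance reduction replaces $N$ by $\sqrt N$ (Fang et al., 2018), and this is optimal (Peng et al., 2026). For chains of gates of unbounded dimension, the factor $N$ is unavoidable for linear-span methods (Colin et al., 2019).

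These results leave open which graphs require backpropagation at every step. In particular, we know of no earlier result that determines how the complexity depends on the width of the gates or on the strength of their interaction.

In this paper, we answer this question up to universal constants. We first prove an exact gate-wise formula for the difference of two gradients. We then propose HAT, which samples the terms of this formula using stored activations, adjoints, and tangents. Tangents cost $q$ times more than adjoints, but HAT can reuse them for longer, so the coupling term grows only as $\sqrt q$. Next, we prove a matching lower bound for every width and coupling strength. For large graphs, it follows that backpropagation is optimal exactly when $q=\Omega(\min\{L\Delta/\varepsilon^2,\,L^2/(\rho\varepsilon)\})$. Finally, for averaging graphs, we replace the tangents by random walks and obtain a bound that is independent of width and polynomial in depth.

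## 2 Related Work

We review five lines of work and identify the techniques that we use.

**Variance Reduction.** We use the recursive estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Its known extensions treat particular wirings. With full Jacobian queries, Zhang & Xiao (2021) obtain $O(N+m^4\sqrt N\varepsilon^{-2})$ for $m$ nested averages. Jiang et al. (2022; 2026) obtain $O(m\sqrt n\,\varepsilon^{-2})$ for $m$ outer functions with $n$ inner terms each. Şen et al. (2026) treat multistage problems with an estimator that branches at every stage.

**Historical Values.** Stored activations are used to train graph neural networks (Chen et al., 2018; Fey et al., 2021). Shi et al. (2023) also store adjoints and form gradients from sampled nodes weighted by them. They prove convergence in $O(\varepsilon^{-6})$ iterations, and we use both of their devices. Tangents are the quantities propagated by real-time recurrent learning (Williams & Zipser, 1989). The second-order accuracy of adjoint-weighted corrections is classical in numerical analysis (Pierce & Giles, 2000).

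**Randomized Differentiation.** Random truncation and sparsification reduce the cost of backward passes while retaining the forward pass (Tallec & Ollivier, 2017; Oktay et al., 2021; Bakong et al., 2026). Section 7 combines path sampling of this kind with randomized multilevel Monte Carlo (Blanchet & Glynn, 2015; Hu et al., 2021).

**Lazy Derivatives.** Reusing a Hessian saves a square root of the dimension (Doikov et al., 2023), and our schedule for tangents follows the same principle. Zhang et al. (2026) and Wu et al. (2026) prove lower bounds for such trade-offs with Hessian oracles. Our objectives need not be twice differentiable.

**Lower Bounds.** The closest model is that of Colin et al. (2019). They prove a parallel-time bound proportional to depth, for linear-span methods and unrestricted width. Our construction uses the random rotation and soft projection of Carmon et al. (2020), and a smooth progress indicator similar to that of Arjevani et al. (2023). The finite-sum term of our lower bound is due to Peng et al. (2026).

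## 3 Preliminaries

Section 3.1 fixes notation and Section 3.2 defines the model.

### 3.1 Notations

Norms are Euclidean for vectors and operator norms for matrices. We write $[n]=\{1,\dots,n\}$ and denote the Jacobian of $\phi$ by $\phi'$. The vector $e_j$ is a standard basis vector, and $\mathbf 1_t=e_1+\dots+e_t$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

### 3.2 Computation Graphs

A graph with parameters $w\in\mathbb R^d$ and gates $v\in[N]$ computes

$$x_v=E_vw+\sum_{u<v}W_{vu}h_u,\qquad h_v=\phi_v(x_v),\qquad F(w)=\sum_v\langle o_v,h_v\rangle .\tag{1}$$

The wiring $(E,W,o)$ is known, and the gates $\phi_v$ are unknown. The graph has *width* $q$ if every $h_v$ has dimension at most $q$. Depth, fan-in, and $d$ are unrestricted.

A *query* chooses a gate $v$ and arbitrary vectors $x,\dot x,\lambda$. It returns $\phi_v(x)$, $\phi_v'(x)\dot x$, and $\phi_v'(x)^\top\lambda$. Algorithms may be adaptive and randomized, and we count only queries.

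Let $J_v(w)=\partial x_v/\partial w$ be the *tangent* of gate $v$. We are given constants $\beta_v,G_v,K_v$ such that $\phi_v'$ is $\beta_v$-Lipschitz, $\|J_v\|\le G_v$, and $J_v$ is $K_v$-Lipschitz.

## 4 Gate-wise Decomposition of Gradients

We recall the recursions of automatic differentiation in Section 4.1 and derive the decomposition in Section 4.2.

### 4.1 Tangents and Adjoints

Let $D(w)$ be the block-diagonal matrix with blocks $\phi_v'(x_v(w))$. The *adjoint* $\lambda_v(w)$ is the gradient of $F$ with respect to an additive perturbation of $h_v$. Stacking over gates gives

$$J=E+WDJ,\qquad \lambda=o+W^\top D^\top\lambda,\qquad \nabla F=J^\top D^\top o=E^\top D^\top\lambda .\tag{2}$$

Backpropagation computes all $x_v$, all $\lambda_v$, and $\nabla F$ with $2N$ queries. Another $qN$ queries give $D$, and hence all tangents.

### 4.2 Differences of Gradients

The change of the gradient splits into one term per gate. The proof is in Appendix A.1.

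**Theorem 1.** *For all $w$ and $\bar w$,*

$$\nabla F(w)-\nabla F(\bar w)=\sum_vJ_v(\bar w)^\top\big[\phi_v'(x_v(w))-\phi_v'(x_v(\bar w))\big]^\top\lambda_v(w).\tag{3}$$

## 5 Historical Adjoints and Tangents

Sampling Equation (3) directly saves nothing, because $x_v(w)$ and $\lambda_v(w)$ require a full traversal. HAT replaces them using stored values.

It keeps $\bar x_v=x_v(\bar w)$ and $\bar\lambda_v=\lambda_v(\bar w)$ from a recent iterate $\bar w$. It also keeps $\tilde J_v=J_v(\tilde w)$ from a possibly older iterate $\tilde w$. Define

$$\mathcal C_v(w)=\tilde J_v^\top\big[\phi_v'\big(\bar x_v+\tilde J_v(w-\bar w)\big)-\phi_v'(\bar x_v)\big]^\top\bar\lambda_v,\qquad \hat g(w)=\nabla F(\bar w)+\sum_v\mathcal C_v(w).\tag{4}$$

A difference $\mathcal C_v(w)-\mathcal C_v(w')$ costs two queries, both to gate $v$. HAT samples gates with probabilities $\pi_v\propto\beta_vG_v^2\|\bar\lambda_v\|$. A gate of weight zero has $\mathcal C_v\equiv0$, and if all weights vanish we omit the sampled correction.

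**Algorithm 1: HAT**

1. **Input:** step length $\eta$, iteration count $I$, and periods $a,b$, where $b$ is a multiple of $a$ or $b=\infty$. Set $w_0=0$.
2. For $k=0,\dots,I-1$:
   - If $a$ divides $k$, set $\bar w=w_k$, run backpropagation, store all $\bar x_v,\bar\lambda_v$, and set $g_k=\nabla F(w_k)$.
   - If $k=0$ or $b$ divides $k$, also set $\tilde w=w_k$ and store all $\tilde J_v$.
   - If $a$ does not divide $k$, draw $v_1,\dots,v_a$ independently from $\pi$ and set
   $$g_k=g_{k-1}+\frac1a\sum_{j=1}^a\frac{\mathcal C_{v_j}(w_k)-\mathcal C_{v_j}(w_{k-1})}{\pi_{v_j}}.$$
   - Set $w_{k+1}=w_k-\eta g_k/\|g_k\|$, or $w_{k+1}=w_k$ if $g_k=0$.
3. **Output:** a uniformly random element of $w_0,\dots,w_{I-1}$.

The tangents are determined by the matrices $\partial h_v/\partial w$, so HAT stores $O(Nqd)$ numbers.

## 6 Theoretical Analysis

Theorem 2 bounds the gradient error of HAT, Theorem 3 gives its complexity, and Theorem 4 shows that no algorithm does better. All proofs are in Appendix A.

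**Assumption 1.** We have $F(0)-\inf F\le\Delta$, and for all $w,w'$,

1. $\sum_v\beta_vG_v^2\|\lambda_v(w)\|\le L$;
2. $\sum_v\beta_vG_vK_v\|\lambda_v(w)\|\le\rho$;
3. $\sum_v\beta_vG_v^2\|\lambda_v(w)-\lambda_v(w')\|\le\rho\|w-w'\|$.

By Theorem 1, the first condition makes $\nabla F$ $L$-Lipschitz. The *coupling* $\rho$ measures how quickly tangents and adjoints vary. An average of $L$-smooth functions satisfies the assumption with $q=1$ and $\rho=0$. We write

$$T=\frac{L\Delta}{\varepsilon^2},\qquad \mathcal Q=\sqrt N\,T+N\min\Big\{T,\ q+\frac{\sqrt{q\rho}\,\Delta}{\varepsilon^{3/2}}\Big\}.$$

**Theorem 2.** *Under Assumption 1,*

$$\|\hat g(w)-\nabla F(w)\|\le2\rho\|w-\bar w\|\big(\|w-\bar w\|+\|\bar w-\tilde w\|\big).\tag{5}$$

*If $\rho=0$ or $\rho ab\eta\le L$, then $\mathbb E\|g_k-\nabla F(w_k)\|\le3L\eta$ for every $k$.*

**Theorem 3.** *Suppose that Assumption 1 holds and $T\ge1$. With suitable parameters, HAT makes $O(\mathcal Q)$ queries and returns $w$ with $\mathbb E\|\nabla F(w)\|\le\varepsilon$.*

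**Theorem 4.** *There are universal constants $N_0,T_0$ with the following property. Let $N\ge N_0$, $T\ge T_0$, $q\ge1$, and $\rho\ge0$. Suppose that a randomized algorithm achieves $\mathbb E\|\nabla F(w)\|\le\varepsilon$ on every graph with $N$ gates and width $q$ that satisfies Assumption 1. Then it makes $\Omega(\mathcal Q)$ queries in the worst case.*

In the hard instance, an output gate reveals the next descent direction only when it receives nearly correct values from the other gates. These values are products of hidden $q\times q$ matrices with directions that are revealed one at a time. An algorithm must either compute each product when it is needed or learn a constant fraction of the matrices. Positive coupling lets the instance replace the matrices periodically.

Theorems 3 and 4 have three consequences for large $N$.

- Gradient descent with backpropagation is optimal exactly when $q=\Omega(\min\{T,\ L^2/(\rho\varepsilon)\})$.
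- The finite-sum rate $\sqrt N\,T$ is attainable exactly when $q=O(\min\{T/\sqrt N,\ L^2/(N\rho\varepsilon)\})$.
- If a query returns the whole Jacobian of a gate, the complexity at every width is $\Theta(\mathcal Q)$ evaluated at $q=1$. Indeed, refreshing tangents then costs $N$ queries, and the two oracles coincide on scalar gates.

## 7 Averaging Graphs

Theorem 4 is a worst-case statement over wirings. We now show that a common type of wiring avoids the cost of width.

An *averaging graph* has $x_v=(w,\sum_{u<v}P_{vu}h_u)$, where $P$ is nonnegative with row sums at most one, and $\sum_v\|o_v\|\le1$. Each gate is $1$-Lipschitz in $w$, is $\gamma$-Lipschitz in its second argument with $\gamma\le1$, and has a $\beta$-Lipschitz Jacobian. The *horizon* $\tau$ is the smaller of $1/(1-\gamma)$ and the number of gates on a longest path. Examples with nonexpansive updates include mean-aggregation networks and nested conditional expectations on a finite Markov chain.

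**Theorem 5.** *An averaging graph with initial gap at most $\Delta$ satisfies Assumption 1 with $L=4\beta\tau^3$ and $\rho=8\beta^2\tau^5$. For $T\ge1$, a variant of HAT that stores no tangents achieves $\mathbb E\|\nabla F(w)\|\le\varepsilon$ with*

$$O\Big(N+\tau^{1/3}N^{2/3}\log^2(2N)\,T+\frac{N\sqrt\rho\,\Delta}{\varepsilon^{3/2}}\Big)$$

*queries in expectation. Apart from the graph, it stores $O(Nq+d)$ numbers.*

Thus, for short horizons and small $\varepsilon$, the bound $O(NT)$ of backpropagation can be improved at every width with the same order of memory.

## 8 Conclusion

We determine the vector-product complexity of finding stationary points of computation graphs in terms of size, width, smoothness, coupling, gap, and accuracy. The result counts gate queries and does not charge for arithmetic with stored tangents. Particular wirings can be easier than the worst case, as Theorem 5 shows. We do not know whether the exponent $2/3$ in that theorem is optimal.

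## A Detailed Proofs

### A.1 Proof of Theorem 1: differences of gradients

Let $D,\lambda$ be evaluated at $w$, and let $\bar D,\bar J$ be evaluated at $\bar w$. Equation (2) gives

$$\lambda^\top(D-\bar D)\bar J=\lambda^\top D(E+W\bar D\bar J)-(o^\top+\lambda^\top DW)\bar D\bar J=\lambda^\top DE-o^\top\bar D\bar J .$$

The right side is $(\nabla F(w)-\nabla F(\bar w))^\top$. ∎

### A.2 Proof of Theorem 2: errors of gradient estimates

Let $r=\|w-\bar w\|$ and $s=\|\bar w-\tilde w\|$. The bracket in Equation (3) has norm at most $\beta_vG_vr$. We pass from (3) to (4) by three replacements.

1. Replacing $\lambda_v(w)$ by $\bar\lambda_v$ changes the sum by at most $\rho r^2$, by condition 3.
2. Replacing $J_v(\bar w)$ by $\tilde J_v$ changes it by at most $\sum_vK_vs\,\beta_vG_vr\,\|\bar\lambda_v\|\le\rho rs$.
3. We have $\|x_v(w)-\bar x_v-\tilde J_v(w-\bar w)\|\le K_vr(s+r/2)$. Replacing $x_v(w)$ by this prediction therefore changes the sum by at most $\rho r(s+r/2)$.

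Adding these bounds proves (5). In Algorithm 1 we have $r\le a\eta$ and $r+s\le b\eta$, so $\|\hat g(w_k)-\nabla F(w_k)\|\le2L\eta$.

The map $\mathcal C_v$ is $\beta_vG_v^2\|\bar\lambda_v\|$-Lipschitz, so $\mathcal C_v/\pi_v$ is $L$-Lipschitz. Between refreshes of $\bar w$, the sequence $g_k-\hat g(w_k)$ is a martingale starting at zero. It has fewer than $a$ increments, each with second moment at most $L^2\eta^2/a$. Hence $\mathbb E\|g_k-\hat g(w_k)\|\le L\eta$. ∎

### A.3 Proof of Theorem 3: complexity of HAT

**Lemma 1.** *Let $\eta=\varepsilon/(13L)$ and $I=\lceil26T\rceil$. If $\mathbb E\|g_k-\nabla F(w_k)\|\le3L\eta$ for every $k$, then the output satisfies $\mathbb E\|\nabla F(w)\|\le\varepsilon$.*

*Proof.* Smoothness and the triangle inequality give

$$F(w_{k+1})\le F(w_k)-\eta\|\nabla F(w_k)\|+2\eta\|g_k-\nabla F(w_k)\|+L\eta^2/2 .$$

This also holds when $g_k=0$. Summing yields $\mathbb E\|\nabla F(w)\|\le\Delta/(\eta I)+13L\eta/2\le\varepsilon$. ∎

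Put $Y=L/(\rho\eta)\in(0,\infty]$, so that $T\sqrt{13q/Y}=\sqrt{q\rho}\,\Delta/\varepsilon^{3/2}$.

If $q>\min\{T,Y\}$, the minimum in $\mathcal Q$ equals $T$. We then take $a=1$ and skip the tangents, which are never used. The gradients are exact and the cost is $2NI=O(\mathcal Q)$.

Otherwise, take $a=\lfloor\min\{\sqrt N,\sqrt{Y/q}\}\rfloor$ and $b=a\lfloor Y/a^2\rfloor$. Then $Y/2\le ab\le Y$, so Theorem 2 and Lemma 1 apply. The number of queries is at most

$$2aI+2N(1+I/a)+qN(1+I/b)=O\big(qN+\sqrt N\,T+NT\sqrt{q/Y}\big).$$

Since $q\le\min\{T,Y\}$, this is $O(\mathcal Q)$. ∎

### A.4 Proof of Theorem 4: lower bound

#### A.4.1 Hard instances

Fix integers $\ell\ge1$ and $1\le m\le\lceil q/100\rceil$, and a real number $r\ge2$. Set

$$n=N-1\ge1000,\qquad S=\ell m,\qquad R=2rm,\qquad\kappa=1/100 .$$

We divide the steps $t\in[S]$ into $\ell$ groups by writing $t=(i-1)m+j$ with $i\in[\ell]$ and $j\in[m]$. Let $r_t=R$ if $j=1$ and $r_t=r$ otherwise. Set $r_{S+1}=r$.

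Fix a nondecreasing $C^\infty$ function $\theta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define

$$\chi_s(x)=1-\theta(\|x\|/s),\qquad\Phi(x)=8+5\arctan x,\qquad\Lambda_t(x)=\int_0^x\theta(|s|)\big(1-\theta(s-2r_t)\big)\,ds .$$

We use the following properties.

- The bump $\chi_s$ equals $1$ for $\|x\|\le s$ and $0$ for $\|x\|\ge2s$.
- We have $0<\Phi<16$ and $\Phi'>0$, with $\Phi'\ge1$ on $[-2,2]$.
- The function $\Lambda_t$ is nondecreasing, vanishes on $[-1,1]$, and is at most $3r_t$. Its derivative equals $1$ on $(-\infty,-2]\cup[2,2r_t]$.

**Random data.** Independently draw a uniformly random $d_0\times(S+1)$ matrix $U$ with orthonormal columns $U_t$, uniformly random permutations $\sigma_1,\dots,\sigma_\ell$ of $[q]$, and Haar orthogonal $q\times q$ matrices $A_{v,i}$ for $v\in[n]$, $i\in[\ell]$.

**Parameters.** Let $w=(p,z)$ with $p\in\mathbb R^{d_0}$ and $z=(z_0,z_1,\dots,z_\ell)\in\mathbb R^\ell\times(\mathbb R^q)^\ell$. For $t=(i-1)m+j$, let $\delta_t$ be the vector in $z$-space with $re_{\sigma_i(j)}$ in block $i$ and, if $j=1$, with $5Re_i$ in block $0$. Its other blocks are zero. Set $\delta_{S+1}=0$. These vectors are orthogonal and satisfy $\|\delta_t\|\le6r_t$. Define

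$$\hat p=\frac p{\sqrt{1+\|p\|^2/R_0^2}},\qquad y=U^\top\hat p,\qquad\alpha_t=\theta(y_t/r_t),\qquad\zeta=z-\sum_t\alpha_t\delta_t .$$

**Key gates.** For $v\in[n]$, let

$$\phi_v(z)=\frac1r\sum_{i=1}^\ell\chi_R(z_0-5R\mathbf 1_i)\,\chi_R(z_i)\,A_{v,i}z_i .\tag{6}$$

The summands have separated supports. When $\ell=1$, we also allow the *linear variant* $\phi_v(z)=A_{v,1}z_1/r$. The *key* of step $t=(i-1)m+j$ is

$$k_t=\frac1{\sqrt n}(k_{t,v})_{v\in[n]},\qquad k_{t,v}=A_{v,i}\sum_{j'\le j}e_{\sigma_i(j')} .$$

**Output gate.** Gate $N$ receives $(p,z,\xi)$, where the wiring sets $\xi=(h_v)_{v\in[n]}/\sqrt n$. The objective is $F=h_N$. Let

$$H(y)=-B\sum_{t=1}^{S+1}\Lambda_t(y_t)-\Phi(y_1)-\sum_{t=1}^S\alpha_{t+1}\Phi(y_t),$$

$$\phi_N=\frac\mu2\|p\|^2+H(y)+B\sqrt{1+\|\zeta\|^2}-\chi_\kappa(\zeta)\sum_{t=1}^S\chi_\kappa(\alpha-\mathbf 1_t)\,\chi_{5\kappa}(\xi-k_t)\,\Phi(y_{t+1}).\tag{7}$$

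We call $\chi_{5\kappa}(\xi-k_t)$ the $t$-th *lock*. Let $\Psi(y,\zeta)$ denote $\phi_N-\mu\|p\|^2/2$ with every lock replaced by $1$.

**Constants.** The maps $y\mapsto\alpha$ and $(y,z)\mapsto\zeta$ have first and second derivatives of norm at most $C$, by orthogonality of the $\delta_t$. The bumps $\chi_\kappa(\alpha-\mathbf 1_t)$ have separated supports. Hence the last term of (7), with or without locks, has first and second derivatives of norm at most $C$.

Consider the terms of $\Psi$ that do not contain $B$. Each partial derivative of their sum in $y_t$, and its gradient in $\zeta$, is bounded by a universal constant. Choose a universal $B$ so that these bounds are at most $B\kappa/2-1$.

The Hessian of $H$ is tridiagonal with bounded entries. Thus $\phi_N-\mu\|p\|^2/2$, viewed as a function of $(y,z,\xi)$, has Hessian norm at most $C$ and $y$-gradient norm at most $C_1\sqrt S$ for a universal $C_1$. The same holds without locks. Finally, set

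$$\mu=\frac1{64R},\qquad R_0=\frac{C_1\sqrt S+1}\mu .$$

#### A.4.2 Regularity and gradient norms

**Lemma 2.** *We have $F(p,z)=\mu\|p\|^2/2+\Psi(y,\zeta)$. Assumption 1 holds with $L=C$, $\rho=C/(r^2m)$, and $\Delta=CrS$. For the linear variant it holds with $\rho=0$. The constants $\beta_v,G_v,K_v$ can be chosen independently of the random data.*

*Proof.* Suppose that $\chi_\kappa(\zeta)\chi_\kappa(\alpha-\mathbf 1_t)\ne0$, where $t=(i-1)m+j$. Then $\|\zeta\|<2\kappa$ and $\|\alpha-\mathbf 1_t\|<2\kappa$. Consequently,

$$\|z_0-5R\mathbf 1_i\|\le2\kappa+10\kappa R<R,\qquad\Big\|z_i-r\sum_{j'\le j}e_{\sigma_i(j')}\Big\|\le2\kappa+2\kappa r\le3\kappa r .$$

In particular, $\|z_i\|\le r\sqrt m+3\kappa r<R$. Therefore $h_v=A_{v,i}z_i/r$ for all $v\le n$, and $\|\xi-k_t\|\le3\kappa$.

So, at the true value of $\xi$, every lock with a nonzero coefficient equals $1$ and has zero gradient. This proves the formula for $F$. It also gives $\lambda_v\equiv0$ for $v\le n$, while $\lambda_N\equiv1$. Only gate $N$ contributes to Assumption 1, and the left side of condition 3 vanishes.

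The map $p\mapsto\hat p$ has first derivative of norm at most $1$ and second derivative of norm at most $C/R_0$. Since $R_0\ge C_1\sqrt S$, the chain rule gives $\beta_N\le C$.

Near any point, the map $z\mapsto\xi$ is zero or is a linear isometry applied to $r^{-1}\chi_R(z_0-5R\mathbf 1_i)\chi_R(z_i)z_i$. Its first two derivatives are bounded by $C/r$ and $C/(rR)$. Hence $G_N\le C$ and $K_N\le C/(r^2m)$. In the linear variant, $G_N\le C$ and $K_N=0$.

Finally, $F(0)\le B$ and $F\ge-3B\sum_tr_t-16(S+2)$, with $\sum_tr_t\le4rS$. ∎

**Lemma 3.** *There is a universal $c_0>0$ such that $\|\nabla F(p,z)\|\ge c_0$ whenever $|y_{S+1}|<1$.*

*Proof.* Let $c_0=1/(12\|\theta'\|_\infty)\le1/12$. Since $\nabla_zF=\nabla_\zeta\Psi$, we may assume that $\|\nabla_\zeta\Psi\|<c_0$. If $\|\zeta\|\ge\kappa$, the term $B\sqrt{1+\|\zeta\|^2}$ has gradient norm at least $B\kappa/2$, which forces $\|\nabla_\zeta\Psi\|\ge1$. Hence $\|\zeta\|<\kappa$ and $\chi_\kappa(\zeta)=1$.

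We claim that some $t$ satisfies

$$y_t\le2R\quad\text{and}\quad\partial_{y_t}\Psi\le-1 .\tag{8}$$

If some $y_t$ lies in $(-\infty,-2]\cup[2,2r_t]$, this follows from $\Lambda_t'(y_t)=1$ and the choice of $B$.

Otherwise, every coordinate satisfies $|y_t|<2$ or $y_t>2r_t$. Then $\alpha$ is a locally constant binary vector with $\alpha_{S+1}=0$, and every term of $\Psi$ is locally nonincreasing in every $y_t$. It suffices to find $t$ such that $\alpha_t=0$ and $\Psi$ contains the term $-\Phi(y_t)$.

- If $\alpha_1=0$, take $t=1$.
- If $\alpha_t=0$ and $\alpha_{t+1}=1$ for some $t$, take that $t$.
- In the remaining case, $\alpha=\mathbf 1_s$ for some $s\in[S]$. Take $t=s+1$.

This proves (8).

Let $f$ be the gradient of $\Psi(y,\zeta)$ in $y$ with $z$ held fixed. Then $\|f\|\le C_1\sqrt S$ and

$$f_t=\partial_{y_t}\Psi-\theta'(y_t/r_t)\langle\delta_t/r_t,\nabla_\zeta\Psi\rangle\le-\tfrac12 .$$

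With $\nu=\sqrt{1+\|p\|^2/R_0^2}$, we have

$$\nabla_pF=\mu p+\nu^{-1}\big(\mathrm{Id}-\hat p\hat p^\top/R_0^2\big)Uf .$$

If $\nu>2$, then $\|p\|>R_0$ and $\|\nabla_pF\|\ge\mu R_0-C_1\sqrt S=1$. If $\nu\le2$, we use

$$\langle U_t,\nabla_pF\rangle=\frac{f_t}\nu+y_t\Big(\mu\nu-\frac{\langle y,f\rangle}{\nu R_0^2}\Big).$$

Since $\|y\|\le R_0$, we have $|\langle y,f\rangle|/R_0^2\le\mu$. The factor multiplying $y_t$ thus lies in $[0,3\mu]$. By (8), the inner product is at most $-1/4+6R\mu<-1/8$. ∎

#### A.4.3 Cost of opening the locks

**Lemma 4.** *For sufficiently large $d_0$, every algorithm making at most $Q=nS/10^4$ queries returns a point with $|y_{S+1}|<1$ with probability at least $1/2$.*

*Proof.* By conditioning on its seed, we may take the algorithm to be deterministic. We compare its run with a game of $S$ rounds.

**The game.** Round $t$ opens by announcing $U_t$ and $\delta_t$. It closes by announcing $k_t$. Queries to key gates receive their true answers.

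Let $\phi_N^{(t)}$ be obtained from (7) by setting $\Lambda_s$ and $\alpha_s$ to zero for $s>t$ and deleting the terms containing locks $t,\dots,S$. This function depends only on data announced by the opening of round $t$.

A query to gate $N$ in round $t$ is a *hit* if $\|\xi-k_t\|\le10\kappa$. Other queries to gate $N$ are answered using $\phi_N^{(t)}$. A hit closes the round and, if $t<S$, is answered using $\phi_N^{(t+1)}$ once the next round opens. A round also closes after $\lfloor n/4\rfloor$ queries.

**Agreement with the true run.** Suppose that a query to gate $N$ in round $t$ has $|y_s|<1$ for all $s>t$. Near that query, $\Lambda_s$, $\alpha_s$, and the term containing lock $s$ vanish for all $s>t$. If the query is not a hit, lock $t$ also vanishes nearby. In both cases the game gives the true answer.

Given the history in round $t$, each $U_s$ with $s>t$ is uniform on the unit sphere orthogonal to $U_1,\dots,U_t$. Since $\|\hat p\|\le R_0$, we have $\Pr(|y_s|\ge1)\le R_0^2/(d_0-S)$. Take $d_0\ge S+10(Q+1)(S+1)R_0^2$. With probability at least $0.9$, the condition above then holds for all queries during the game, and for the output if the game is unfinished.

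It remains to show that the game finishes with probability at most $0.2$.

**Information about the matrices.** By (6), a query $(v,z,\dot z,\lambda)$ to a key gate involves at most one group $i$. Its answer is determined by $A_{v,i}z_i$, $A_{v,i}\dot z_i$, and $A_{v,i}^\top\lambda$. We add these three vectors to the history.

Let $V_{v,i}$ be the span of $z_i$, $\dot z_i$, and $A_{v,i}^\top\lambda$ over all such queries, together with the vectors $e_{\sigma_i(j)}$ of closed rounds. The history determines $A_{v,i}$ on $V_{v,i}$.

Given its restriction to a subspace $V$, a Haar matrix $A$ acts as a uniformly random isometry from $V^\perp$ to $(AV)^\perp$. Observing one more product with $A$ or $A^\top$ preserves this description and enlarges $V$ by at most one dimension. Hits in round $t$ are determined by the queries and $k_t$, so they carry no further information once $k_t$ is announced. By induction, whenever a round closes, the matrices are conditionally independent with the laws just described. The unannounced permutation values remain uniform and independent of them.

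**Fresh rounds.** Call round $t=(i-1)m+j$ *fresh* if fewer than $nq/300$ earlier queries involved group $i$. At most $300Q/(nq)$ groups reach this threshold. Since $m\le q$, at most $0.03S$ rounds are not fresh.

Just before a fresh round opens,

$$\sum_v\dim V_{v,i}\le\frac{nq}{100}+n(m-1)\le\frac{nq}{50}.$$

The next direction $e=e_{\sigma_i(j)}$ is uniform over at least $0.99q$ basis vectors. Call gate $v$ *blind* if $\operatorname{dist}(e,V_{v,i})\ge1/2$. The squared projections of all basis vectors onto a subspace $V$ sum to $\dim V$. So at most $\frac43\dim V$ basis vectors have distance less than $1/2$ from $V$. The expected number of gates that are not blind is therefore at most $0.03n$. By Markov's inequality, at least $n/2$ gates are blind with probability at least $0.94$.

Condition on an opening for which this event holds. Continue for $\lfloor n/4\rfloor$ queries, answering gate $N$ using $\phi_N^{(t)}$ regardless of hits. This continuation agrees with the game up to the first hit, and its answers from gate $N$ reveal nothing new about the matrices.

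At each of its queries, at least $n/4$ blind gates have not yet been queried in this round. For these gates, $k_{t,v}$ equals a known vector plus $A_{v,i}e_v^\perp$, where $e_v^\perp$ is the component of $e$ orthogonal to $V_{v,i}$. These random vectors are conditionally independent, symmetric about zero, and of norm at least $1/2$. Hence the events $\|\sqrt n\,\xi_v-k_{t,v}\|\ge1/2$ are conditionally independent, each with probability at least $1/2$.

A hit requires $\sum_v\|\sqrt n\,\xi_v-k_{t,v}\|^2\le n/100$, so at most $n/25$ of these events can occur. Their expected number is at least $n/8$. Chernoff's inequality bounds the probability of a hit at this query by $\exp(-n/64)$. A fresh round thus contains a hit with probability at most

$$0.06+n\exp(-n/64)\le0.07 .$$

**Counting rounds.** The expected number of rounds with a hit is at most $0.03S+0.07S=0.1S$. A round that closes without a hit uses $\lfloor n/4\rfloor$ queries. Finishing within $Q$ queries therefore requires at least $0.99S$ hits. By Markov's inequality, this has probability less than $0.2$. ∎

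#### A.4.4 Scaling

By Lemmas 3 and 4, every algorithm with at most $nS/10^4$ queries has $\mathbb E\|\nabla F(w)\|\ge c_0/2$ on some realization of the instance.

Replace $E$ by $E/s_0$ and $o$ by $a_0o$. This multiplies $\Delta$, gradients, $L$, and $\rho$ by $a_0$, $a_0/s_0$, $a_0/s_0^2$, and $a_0/s_0^3$, respectively. Choose $s_0=\Theta(\varepsilon/L)$ and $a_0=\Theta(\varepsilon^2/L)$ so that the smoothness constant becomes $L$ and $c_0a_0/(2s_0)=2\varepsilon$. Put $X=L^2/(\rho\varepsilon)$. By Lemma 2, there are universal $c_2,C_2$ such that the scaled instance satisfies Assumption 1 whenever

$$rS\le c_2T\qquad\text{and}\qquad r^2m\ge C_2X .$$

The linear variant needs only the first inequality. Each admissible choice gives a lower bound $\Omega(NS)$.

First use the linear variant with $r=2$ and $S=m=\min\{\lceil q/100\rceil,\lfloor c_2T/2\rfloor\}$. This gives $\Omega(N\min\{T,q\})$.

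Next, for $\rho>0$, take

$$m=\lceil q/100\rceil,\qquad r=\max\{2,\sqrt{C_2X/m}\},\qquad\ell=\lfloor c_2T/(rm)\rfloor .$$

If $\ell\ge1$, then $S\ge c_2T/(2r)$. If $\ell=0$, then $T/r=O(\min\{T,q\})$ and the first bound applies. In both cases we obtain

$$\Omega(NT/r)=\Omega\big(N\min\{T,\ T\sqrt{q/X}\}\big).$$

Since $T\sqrt{q/X}=\sqrt{q\rho}\,\Delta/\varepsilon^{3/2}$, these two bounds give the second term of $\mathcal Q$.

For the first term, we use Theorem 3.1 of Peng et al. (2026). It provides universal constants $n_0,c_3,p_0>0$ with the following property. Let $N\ge n_0$ and $\varepsilon^2\le c_3L\Delta$, and fix $\delta\in(0,p_0)$. Consider averages of $N$ individually $L$-smooth functions with initial gap at most $\Delta$. Any randomized algorithm that finds an $\varepsilon$-stationary point of every such average with probability at least $1-\delta$ needs $\Omega(N+\sqrt NL\Delta/\varepsilon^2)$ queries for component values and gradients.

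These averages are graphs with $E_v=\mathrm{Id}$, $W=0$, $o_v=1/N$, and scalar gates. They satisfy Assumption 1 for every $\rho\ge0$. By Markov's inequality, expected gradient norm at most $\varepsilon$ gives gradient norm at most $\varepsilon/\delta$ with probability at least $1-\delta$. Applying the cited theorem at accuracy $\varepsilon/\delta$ yields $\Omega(\sqrt N\,T)$. ∎

### A.5 Proof of Theorem 5: averaging graphs

**Constants.** Let $M=W(\mathrm{Id}-DW)^{-1}$. The $(u,v)$ block of $DW$ has norm at most $\gamma P_{uv}$, and $\sum_{k\ge0}(\gamma P)^k$ has row sums at most $\tau$. Together with $J=E+MDE$, this gives

$$\sum_v\|M_{uv}\|\le\tau,\qquad\sum_v\|\lambda_v\|\le\tau,\qquad\|J_v\|\le1+\tau\le G:=2\tau .$$

Subtracting Equation (2) at two points yields

$$J(w)-J(w')=M(w)[D(w)-D(w')]J(w'),$$

$$\lambda(w)-\lambda(w')=M(w)^\top[D(w)-D(w')]^\top\lambda(w').$$

Each block of $D(w)-D(w')$ has norm at most $\beta G\|w-w'\|$. Hence we may take $K_v=4\beta\tau^3$, and

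$$\sum_v\|\lambda_v(w)-\lambda_v(w')\|\le2\beta\tau^3\|w-w'\| .$$

Assumption 1 follows with $L=4\beta\tau^3$ and $\rho=8\beta^2\tau^5$.

**Random tangents.** All gate derivatives in this paragraph are taken at the stored inputs. We have $J_v(\bar w)=(\mathrm{Id},Z_v)$, where

$$Z_v=\sum_uP_{vu}(\partial_1\phi_u+\partial_2\phi_u\,Z_u).$$

Start a walk at $v$. Its first move has probabilities $P_{v,\cdot}$, and later moves have probabilities given by $\gamma P$. The walk stops with the remaining probability. If it visits $v_1,\dots,v_s$, set

$$\hat Z_v=\sum_{k=1}^s\frac{\partial_2\phi_{v_1}}\gamma\cdots\frac{\partial_2\phi_{v_{k-1}}}\gamma\,\partial_1\phi_{v_k},\qquad\hat J_v=(\mathrm{Id},\hat Z_v).$$

Expanding the recursion shows that $\mathbb E\hat J_v=J_v(\bar w)$. The length $s$ is at most the depth, and for $\gamma<1$ it is dominated by a geometric variable of mean $1/(1-\gamma)$. So $\mathbb Es\le\tau$ and $\mathbb Es^2\le2\tau^2$. Since $\|\hat Z_v\|\le s$, we get $\mathbb E\|\hat J_v\|^2\le G^2$. Applying $\hat J_v$ or its transpose to a vector costs $s$ queries.

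**Gradient estimates.** Set $\tilde w=\bar w$ in (4). Let $r=\|w-\bar w\|\le a\eta$ and

$$\psi_v(x)=[\phi_v'(\bar x_v+x)-\phi_v'(\bar x_v)]^\top\bar\lambda_v .$$

This map is $\beta\|\bar\lambda_v\|$-Lipschitz and vanishes at zero. Let $X_l$ be the mean of $2^l$ independent copies of $\hat J_v(w-\bar w)$, and put $X_{-1}=0$. Using independent walks at different levels gives

$$\mathbb E\|X_l-J_v(\bar w)(w-\bar w)\|^2\le2^{-l}G^2r^2,\qquad\mathbb E\|X_l-X_{l-1}\|^2\le3\cdot2^{-l}G^2r^2 .$$

Let $l_*=\lceil2\log_2a\rceil$. Draw $v\sim\pi$, and draw $l\in\{0,\dots,l_*\}$ with probability $\omega_l\propto2^{-l}$, so that $2^{-l-1}\le\omega_l\le2^{-l}$. With one more independent walk, form

$$\Xi=\frac{\hat J_v^\top[\psi_v(X_l)-\psi_v(X_{l-1})]}{\pi_v\omega_l}.$$

The expectation telescopes to $\sum_vJ_v(\bar w)^\top\mathbb E\psi_v(X_{l_*})$. Also, $\sum_v(\beta G^2\|\bar\lambda_v\|)^2/\pi_v\le L^2$. Therefore

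$$\Big\|\mathbb E\Xi-\sum_v\mathcal C_v(w)\Big\|\le2^{-l_*/2}Lr\le L\eta,\qquad\mathbb E\|\Xi\|^2\le6(l_*+1)L^2r^2 .$$

One copy of $\Xi$ costs $O(\tau(l_*+1))$ queries in expectation.

**Complexity.** Use $\eta$ and $I$ from Lemma 1, and take

$$a=\Big\lfloor\min\Big\{(N/\tau)^{1/3},\ \sqrt{L/(2\rho\eta)}\Big\}\Big\rfloor .$$

Since $\tau\le N$, the case $a=0$ implies $NT=O(N\sqrt\rho\,\Delta/\varepsilon^{3/2})$, and exact gradients suffice.

Otherwise, run backpropagation every $a$ steps. Between refreshes, let $g_k$ be $\nabla F(\bar w)$ plus the mean of $6(l_*+1)a^2$ independent copies of $\Xi$ at $w=w_k$. The sampling error has expected norm at most $L\eta$, and the truncation bias is at most $L\eta$. By (5), the remaining error is at most $2\rho a^2\eta^2\le L\eta$. Lemma 1 therefore applies.

The expected number of queries is $O(N+NI/a+I\tau a^2\log^2(2a))$, which gives the stated bound. The method stores the aggregated inputs, the adjoints, one walk, and a constant number of running sums. These occupy $O(Nq+d)$ numbers. ∎
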